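# From Laws to Priors: A Dichotomy Theorem for Plausible Reasoning about Bounded Continuous Quantities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van Horn showed that four requirements, each retaining a property of logical consequence, force the classical definition of probability on propositional logic. We impose these requirements on a logic of continuous quantities, where the classical definition meets Bertrand's paradox. The quantities range over compact intervals and are related by continuous, strictly monotone laws. A new quantity may be defined by solving a law for one of its arguments. We assume that the laws connect the finitely many sorts of quantity, and that finitely many laws with three or more arguments cover the interiors of their ranges.

We prove that the requirements are consistent if and only if the ranges can be rescaled so that every law reads $\pm x_1\pm\dots\pm x_k=c$. This scale is unique up to its unit. The requirements force the uniform distribution in it, and they also determine probabilities given premises of measure zero. We find all solutions; they can disagree only about infinitesimal differences. If there is no such scale, even a weakened form of the requirements makes heads on a coin exactly as plausible as six on a die.

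## 1. Introduction

Jaynes [11] held that probability theory is an extension of logic, and that prior probabilities should be determined by the information at hand. Van Horn [20] proved both claims for propositional logic. Four qualitative requirements imply that the plausibility $A\mid X$ of a query $A$, given a premise $X$, is a relabeling of the ratio of favorable cases to possible cases.

For continuous quantities there is an old objection to any such result [1, 19]. A distribution that is uniform in the side of a square is not uniform in its area, and logic seems to favor neither. Van Horn treats continuous domains as limits of finite ones, but one must first choose a grid or a binary encoding, and that choice fixes the prior. We ask whether his requirements can make the choice themselves.

We replace the truth tables of propositional logic by a system of *laws*, such as $z=x+y$ or $V=IR$. A law is any equation that is continuous and strictly monotone in each argument. We assume no smoothness and no algebraic identities. The coordinates in which the laws are written have no logical role, since a continuous change of coordinates gives the same consequence relation. The requirements are those of [20], with definitions now available for quantities as well as propositions:

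- **R1.** If $X$ is equivalent to $Y$ and $X\models A\leftrightarrow B$, then $A\mid X=B\mid Y$.
- **R2.** Let $D$ be a definition $s\leftrightarrow E$ or $y=t$, where the defined symbol occurs neither in its defining expression nor in $A$ or $X$. Then $A\mid X=A\mid D\wedge X$.
- **R3.** If $Y$ is satisfiable and shares no symbol with $A$ or $X$, then $A\mid X=A\mid Y\wedge X$.
- **R4.** Plausibility values carry a partial order in which $A\mid X<B\mid X$ whenever $X\models A\to B$ and $X\not\models B\to A$.

We write **R4⁻** for the weaker demand that $X\models A\to B$ imply $A\mid X\le B\mid X$ in a partial order. Plausibilities are not assumed to be numbers or to obey a sum or product rule.

We assume that the ranges are compact, that the laws connect them, and that finitely many laws with at least three arguments cover their interiors (Definition 2). Call a rescaling *additive* if it turns every law into $\pm x_1\pm\dots\pm x_k=c$. We prove the following.

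1. R1–R4 are consistent if and only if an additive scale exists. Such a scale is unique up to a common positive factor.
2. If it exists, every solution agrees with all strict comparisons made by one real probability, the ratio of volumes in that scale. This holds for all satisfiable premises, including those of measure zero.
3. The solutions are then exactly the strictly increasing functions of an explicit ratio of polynomials. They are all isomorphic if and only if a basis for the constants of the system satisfies no homogeneous algebraic relation.
4. If no additive scale exists, then R1–R3 and R4⁻ give all contingent propositional queries the same plausibility.

In this setting, therefore, the requirements never leave a choice between priors. Addition forces Laplace's uniform prior, multiplication forces Jeffreys's prior $dx/x$, and the two together admit none.

The paper proceeds as follows:

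- Section 2 describes earlier work, and Section 3 sets up the logic.
- Section 4 derives a method of comparing plausibilities.
- Sections 5 and 6 show that the laws yield either a paradox or an additive scale.
- Section 7 derives the probabilities, and Section 8 proves consistency and completes the classification.
- Section 9 discusses examples, curved constraints, and the limits of the hypotheses.

## 2. Relation to Prior Work

### 2.1 Cox and Van Horn

Cox [3] derives the rules of probability but no particular values. Van Horn [20] derives the values for finite problems. Our Lemma 5 is his argument of adding one set of definitions and removing another, and our use of R3 extends his proof of scale invariance. His reduction of every problem to an urn is unavailable for a continuum.

### 2.2 Invariant priors

Jaynes [9, 10] derives priors from transformation groups. This presupposes probability theory and a choice of group action. Drory [5] shows that different choices support different answers to Bertrand's problem. On the negative side, Norton [17] and Halpern and Koller [7] show that broad invariance demands make inference nearly trivial.

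Here the transformations are fixed by what can be defined in the language, and we determine exactly when they cause a collapse. Our semiring of regions is modeled on Tarski's semigroup of equidecomposability types [22].

### 2.3 Additive measurement

Deriving an additive representation from a closure condition is a classical method of web geometry and measurement theory [2, 4, 23]. We use one such theorem locally. In that literature the closure condition is a hypothesis. We show that it follows from the existence of a plausibility function.

### 2.4 Łukasiewicz logic and polyhedra

The law $z=x+y$ on $[0,1]$ gives the operations of Łukasiewicz logic. Panti [18] and Mundici [15, 16] study invariant measures and conditional probabilities for that logic, and characterize Lebesgue and lattice-normalized volume among additive functions. We assume neither linearity of the operations nor additivity of plausibility.

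Theorem 11 is a geometric tool for which we claim little novelty. Hrushovski and Kazhdan [8] showed that the rational Grothendieck ring of bounded polyhedra is generated in dimension one. For lattice polytopes, Liu, Tang and Tao [14] prove an equidecomposition theorem that needs no multiples. Appendix A proves the form we need, using ideas from [13, 21].

## 3. Logical Preliminaries

### 3.1 Systems of laws

Fix a finite nonempty set of *sorts*. Each sort $\sigma$ has a *range* $I_\sigma$, a compact real interval with nonempty interior. Points of different sorts are regarded as distinct.

**Definition 1.** A *law* of arity $k\ge1$ is a continuous function $F:I_{\sigma_1}\times\dots\times I_{\sigma_k}\to\mathbb R$ with two properties. First, there are signs $\varepsilon_i=\pm1$ such that $\varepsilon_iF$ is strictly increasing in its $i$th argument. Second, $F=0$ has an *interior solution*, meaning one with no coordinate at an endpoint.

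A law of arity one simply names a constant.

**Definition 2.** A *system* is a set of laws such that:

- **S1.** The graph that joins two sorts when they occur in a common law is connected.
- **S2.** There are finitely many laws of arity at least three in the set such that each interior point of each range is a coordinate of an interior solution of one of them.

For example, $xy-z$ on $[1,10]$ forms a system, and it remains one if any further laws on $[1,10]$ are added. From now on we fix a system $\mathcal L$.

**Definition 3.** An *additive scale* is a family of increasing homeomorphisms $u_\sigma:I_\sigma\to[0,\ell_\sigma]$ such that, for each law $F$, there is a real $c_F$ with

$$\operatorname{sign}F(x_1,\dots,x_k)=\operatorname{sign}\Big(\sum_i\varepsilon_i\,u_{\sigma_i}(x_i)-c_F\Big)\quad\text{for all }x.$$

### 3.2 Terms and formulas

The *symbols* are countably many propositional symbols and countably many variables of each sort. The laws belong to the logical vocabulary, like the connectives. Terms and formulas are defined together, with sorts respected.

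- Variables and the endpoints of the ranges are terms.
- If terms are supplied for all but the $i$th argument of a law $F$, the value of $x_i$ minimizing $|F|$ is a term. It is the solution of $F=0$ if there is one, and otherwise an endpoint.
- If $A$ is a formula and $t,t'$ are terms, "if $A$ then $t$ else $t'$" is a term.
- Formulas are built with $\neg$ and $\wedge$ from propositional symbols and from the comparisons $t\le t'$, $F(t_1,\dots,t_k)\le0$ and $F(t_1,\dots,t_k)\ge0$.

A *valuation* assigns truth values to propositional symbols and points of the ranges to variables. Satisfiability and $\models$ refer to these valuations. A *plausibility function* assigns a value $A\mid X$ to every formula $A$ and satisfiable formula $X$. Its set of values is $\mathbb P$. A *solution* is a plausibility function, together with an order on $\mathbb P$, that satisfies R1–R4.

The relation $X\models A$ has each of the invariances R1–R3, so the requirements have the same motivation as in [20].

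### 3.3 Regions

**Definition 4.** A *region* is the set $[X]_S$ of valuations on a finite symbol set $S$ that satisfy a formula $X$ over $S$. A *term map* between valuations gives each output variable by a term and each output truth value by a formula. An *isomorphism* of regions is a bijection that, together with its inverse, is given by a term map.

We identify isomorphic regions. To form the product $ab$, conjoin defining formulas on disjoint symbols. To form the sum $a+b$, let a new propositional symbol select one region, and set the symbols of the other to "false" or to left endpoints. These operations are Cartesian product and disjoint union, and they make the regions a commutative semiring. The empty region is $0$, and a propositional region with $n$ points is $n$.

Conditional terms allow isomorphisms to be glued. In particular, a region divided in two by a formula is the sum of its parts.

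An *embedding* of $a$ in $b$ is a term map $f:a\to b$ with a left inverse given by a term map $g$. Its image is the region $\{y\in b:g(y)\in a,\ f(g(y))=y\}$. Hence $b=a+c$, where $c$ is the rest of $b$.

## 4. Invariance under Definitions and Irrelevant Information

### 4.1 Change of variables

**Lemma 5.** *Assume R1 and R2. If $[A\wedge X]_S$ is isomorphic to $[B\wedge Y]_{S'}$ and $[\neg A\wedge X]_S$ is isomorphic to $[\neg B\wedge Y]_{S'}$, then $A\mid X=B\mid Y$.*

*Proof.* Glue the two isomorphisms into $f:[X]_S\to[Y]_{S'}$, with inverse $g$. Suppose first that $S$ and $S'$ are disjoint. Let $D_f$ define the symbols of $S'$ by $f$, and let $D_g$ define those of $S$ by $g$. Both $D_f\wedge X$ and $D_g\wedge Y$ describe the graph of $f$, on which $A$ and $B$ agree. Therefore

$$A\mid X=A\mid D_f\wedge X=B\mid D_g\wedge Y=B\mid Y.$$

If $S$ and $S'$ overlap, compare each problem with a copy on fresh symbols. ∎

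We may thus write $A\mid X=\Upsilon_2(a,a')$, where $a$ and $a'$ are the regions of favorable and unfavorable valuations. Every pair with $a+a'\ne0$ occurs. R3 says that

$$\Upsilon_2(az,a'z)=\Upsilon_2(a,a')\qquad(z\ne0).\tag{4.1}$$

In particular $\Upsilon_1(m/n)=\Upsilon_2(m,n-m)$ is well defined. It is the plausibility of any propositional problem with $m$ favorable cases out of $n$.

### 4.2 Comparing different premises

**Lemma 6.** *Assume R1–R3. Let $a+a'$, $b+b'$ and $z$ be nonzero, and suppose that*

$$a'bz=ab'z+c.$$

*If $c=0$, then $\Upsilon_2(a,a')=\Upsilon_2(b,b')$. Under R4⁻ we have $\Upsilon_2(a,a')\le\Upsilon_2(b,b')$. Under R4 this inequality is strict when $c\ne0$.*

*Proof.* Put $e=abz+ab'z$ and $f=ab'z+a'b'z$. Apply (4.1) with the multipliers $(b+b')z$ and $(a+a')z$. This gives

$$\Upsilon_2(a,a')=\Upsilon_2(e,f+c),\qquad\Upsilon_2(b,b')=\Upsilon_2(e+c,f).$$

The right sides are the plausibilities of the nested queries $e$ and $e+c$ under the single premise $e+f+c$. ∎

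## 5. Bertrand's Paradox in General Form

### 5.1 Chains

Fix all arguments of a law except two, $x_i$ and $x_j$. The equation $F=0$ then defines a partial map $x_i\mapsto x_j$, which we call a *link*. The fixed values are its *parameters*.

The domain of a link consists of those $x_i$ for which $\varepsilon_jF\le0$ at the left endpoint of $x_j$ and $\varepsilon_jF\ge0$ at the right endpoint. This is an interval. The inverse of a link is a link. Thus a link is a monotone homeomorphism between intervals, and it is increasing exactly when $\varepsilon_i=-\varepsilon_j$.

A *chain* is a composition of links. Its *shape* is the list of laws and argument places used, and this determines whether it is increasing. Its domain is an interval. For a fixed shape, the chain and its inverse are given by terms in the input and the parameters. Membership in its domain is given by a formula.

An *open link* has interior parameters and is restricted to interior inputs and outputs. An *open chain* is a composition of open links. Its domain and image are open intervals.

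**Lemma 7.** *Let $p$ be an interior point.*

1. *There are open intervals $U\ni p$ and $V$ and a continuous function $f$ on $U\times V$, strictly monotone in each argument, such that each $f(\cdot,y)$ is the restriction of an open link $g_y$. These links have the same shape.*
2. *Every point sufficiently near $p$ is the image of $p$ under an increasing open chain.*
3. *Every interior point of every sort is the image of $p$ under an open chain.*

*Proof.* By S2, after renumbering arguments, $p$ is the first coordinate of an interior solution $(p,y_0,x_3,\dots,x_k)$ with $k\ge3$. Fix $x_4,\dots,x_k$ and solve for the third argument in terms of the first two. The strict signs of $F$ on either side of a solution persist under small changes of the other arguments. So the solution exists, is interior, and is continuous on a rectangle about $(p,y_0)$. This proves (1).

The map $y\mapsto g_{y_0}^{-1}g_y(p)$ is continuous and strictly monotone near $y_0$, which proves (2). Thus the orbits under open chains are open, and the interior of each range lies in one orbit. Every law has an interior solution, so S1 gives (3). ∎

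### 5.2 The collapse

We say that $\mathcal L$ satisfies the *closure condition* if every increasing open chain with a fixed point is the identity on its domain.

**Theorem 8.** *If the closure condition fails, then R1–R3 and R4⁻ imply that $\Upsilon_1$ is constant on $\mathbb Q\cap(0,1)$. In particular, R1–R4 are inconsistent.*

*Proof.* Let $g$ be an increasing open chain that fixes some point and moves another. Its fixed set is closed in its domain. So there are a fixed point $x_0$ and a moved point $x_1$ with no fixed point between them. We treat $x_0<x_1$; the other case is its mirror image. Replacing $g$ by its inverse if necessary, we have $g(x)<x$ on $(x_0,x_1]$. Then $g^n(x_1)\to x_0$.

By Lemma 7(2), there is an increasing open chain $h$ with $x_0<h(x_0)<x_1$. For large $n$, the chains $g_1=g^n$ and $g_2=hg^n$ are defined at $x_0$ and $x_1$, and

$$x_0\le g_1(x_0),\qquad g_1(x_1)<g_2(x_0),\qquad g_2(x_1)\le x_1.\tag{5.1}$$

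Now treat $x_0$, $x_1$ and the parameters $w$ of both chains as variables. Let $z$ be the region of tuples $(x,x_0,x_1,w)$ such that both chains are defined at $x_0$ and $x_1$, (5.1) holds, and $x_0\le x\le x_1$. It is nonempty.

Domains of chains are intervals, so replacing $x$ by $g_1(x)$ or by $g_2(x)$ embeds $z$ in itself. The two images are disjoint by (5.1). Hence $z=2z+c$, and by iteration $z=kz+c_k$ for every $k\ge1$ and some region $c_k$.

For any positive integers $a,a',b,b'$ it follows that $a'bz=ab'z+c'$ for some $c'$. Lemma 6 gives $\Upsilon_2(a,a')\le\Upsilon_2(b,b')$, and symmetry gives equality. Finally, R1 and R4 imply R4⁻, while R4 demands $\Upsilon_1(1/3)<\Upsilon_1(2/3)$. ∎

## 6. The Additive Scale

We use the following classical result [2], [23, Theorem III.4.1].

**Theorem 9 (hexagon theorem).** *Let $U,V$ be open intervals, and let $f:U\times V\to\mathbb R$ be continuous and strictly monotone in each argument. Suppose that*

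$$f(x_0,y_1)=f(x_1,y_0)\quad\text{and}\quad f(x_0,y_2)=f(x_1,y_1)=f(x_2,y_0)$$

*always imply $f(x_1,y_2)=f(x_2,y_1)$. Then there are continuous, strictly monotone functions $\alpha,\beta$ such that $f(x,y)=f(x',y')$ if and only if $\alpha(x)+\beta(y)=\alpha(x')+\beta(y')$.*

**Theorem 10.** *A system satisfies the closure condition if and only if it has an additive scale. Any two additive scales differ by a common positive factor.*

*Proof.* In an additive scale every chain has the form $x\mapsto\pm x+c$, so the closure condition holds. For the converse, assume the closure condition. Steps 1–5 construct the scale.

*Step 1: a local coordinate.* Take $f$ and $g_y$ from Lemma 7(1). Suppose the hypotheses of the hexagon implication hold, and consider the increasing open chain

$$g_{y_1}\,g_{y_0}^{-1}\,g_{y_1}\,g_{y_2}^{-1}.$$

It fixes $f(x_0,y_2)$ and sends $f(x_1,y_2)$ to $f(x_2,y_1)$. By closure the last two values are equal, so Theorem 9 applies.

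Use $\alpha$ as the coordinate on $U$. For every sufficiently small $t$, choose $y,y'$ with $\beta(y)-\beta(y')=t$. The open chain $\tau_t=g_{y'}^{-1}g_y$ sends $x$ to $x+t$ whenever both lie in $U$.

*Step 2: chains are local isometries of $U$.* Let $g$ be an open chain with $x,g(x)\in U$. We claim that $g$ is a translation or a reflection near $x$. After composing with finitely many $\tau_t$ and shifting the origin, we may assume $x=g(x)=0$.

If $g$ is increasing, it is the identity by closure. Suppose it is decreasing. For small $t$, the decreasing chain $\tau_tg$ has a fixed point near $0$, by the intermediate value theorem. Its square is therefore the identity on its domain, which contains $0$. Evaluating the square at $0$ gives $g(t)+t=0$, as claimed.

*Step 3: a global measure.* By Lemma 7(3), every interior point has a neighborhood that an open chain maps into $U$. Pull back Lebesgue measure from $U$. By Step 2, these pullbacks agree on overlaps. They define a measure on the interiors of the ranges that is preserved by all open chains. It has no atoms, is finite on compact sets, and is positive on open intervals.

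Let $u$ be a distribution function for this measure on the interior of each range. It is continuous and strictly increasing.

*Step 4: the laws are additive in the interior.* Fix a law $F$ and put $G(x)=\sum_i\varepsilon_iu(x_i)$. Near an interior solution, the solutions form the graph of a continuous function of $x_1,\dots,x_{k-1}$ on a box. Changing one of these coordinates, with $x_k$ compensating, moves along the graph of an open link. That link preserves the measure and has direction $-\varepsilon_i\varepsilon_k$, so $G$ does not change. Hence $G$ is locally constant on the interior solutions.

The set of interior solutions is connected. To see this, identify the interior of each factor with $\mathbb R$ so that $F$ increases in every argument. Along any line parallel to $(1,\dots,1)$, the function $F$ increases from its value at the lowest corner of the closed box to its value at the highest corner. These values are negative and positive, since $F$ has an interior zero. So each such line contains exactly one solution, which depends continuously on the line.

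Thus $G$ has one value $c_F$ on all interior solutions. Since $G$ also increases along these lines, $F$ and $G-c_F$ have the same sign throughout the open box.

*Step 5: the endpoints.* Suppose $u$ is unbounded on some range. By S2 there is one law of arity at least three with a sequence of interior solutions along which, after renumbering, $|u(x_1)|\to\infty$. Put $v_i=\varepsilon_iu(x_i)$. We may assume $v_1\to+\infty$, the other case being symmetric. Since $\sum v_i=c_F$, another coordinate, say $v_2$, is unbounded below.

Now fix *any* interior $x_3,\dots,x_k$. By Step 4 there are solutions with these values along which $v_1\to+\infty$ and $v_2\to-\infty$. Then $x_1,x_2$ tend to endpoints $e_1,e_2$ that do not depend on the fixed values. Continuity gives $F(e_1,e_2,x_3,\dots,x_k)=0$ for all interior $x_3$. This contradicts strict monotonicity.

So $u$ is bounded and extends to a homeomorphism on each closed range. Normalize it to vanish at left endpoints.

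Suppose $F(p)>0$ but $G(p)\le c_F$ at a boundary point $p$. We have $G>c_F$ at all nearby interior points, so $p$ is a local minimum of $G$ with value $c_F$. But the only local minimum of $G$ is the lowest corner, where $G<c_F$. The same argument applies with signs reversed, and with $F$ and $G-c_F$ exchanged. Hence their signs agree on the closed box.

*Uniqueness.* Let $u,u'$ be additive scales. On each range $u'$ is a monotone function of $u$, so it has a finite derivative $\lambda$ at some interior point. Open chains are isometries in both scales, with the same orientation in each. By Lemma 7(3), the derivative exists and equals $\lambda$ at every interior point of every range. Therefore $u'=\lambda u$. ∎

## 7. Probability from Plausibility

Throughout this section $\mathcal L$ has an additive scale, which we use as the coordinate. Thus $I_\sigma=[0,\ell_\sigma]$, and each law reads $\sum\varepsilon_ix_i=c_F$. Let $K\subseteq\mathbb R$ be the rational vector space spanned by all the $\ell_\sigma$ and $c_F$.

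### 7.1 The counting polynomial

An *integral form* is a function $x\mapsto a\cdot x+c$ with $a\in\mathbb Z^n$ and $c\in K$. A *polyhedral set* is a bounded Boolean combination of sets $\{h\ge0\}$ with $h$ an integral form, or a finite disjoint union of such sets. Two polyhedral sets are *congruent*, written $E\approx E'$, if there is a bijection between them that, together with its inverse, is given by integral forms on finitely many polyhedral pieces.

By induction on syntax, every term is piecewise an integral form. So regions are polyhedral sets, with one part for each assignment of truth values, and isomorphisms are congruences.

A polyhedral set is a finite disjoint union of relatively open convex cells. The affine hull of a $d$-dimensional cell is $v+W$, where $v\in K^n$ and $W$ is a rational subspace. A basis of $W\cap\mathbb Z^n$ extends to a basis of $\mathbb Z^n$, so the cell is congruent to an open polytope in $\mathbb R^d$.

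For a set $E$ of dimension at most $d$, let $\operatorname{vol}_d(E)$ be the total volume of the polytopes obtained from its $d$-dimensional cells. Mutually inverse integer matrices have determinant $\pm1$, so this is well defined and invariant under congruence. It is Lebesgue measure in full dimension and the number of points when $d=0$.

Choose a basis $\kappa=(\kappa_i)$ of $K$ consisting of positive numbers, and take one indeterminate $T_i$ for each basis element. For a polynomial $\varphi\in\mathbb Q[T]$, let $\varphi_d$ be its homogeneous part of degree $d$. Write

$$\varphi\succ0\quad\text{if }\varphi\ne0\text{ and }\varphi_{\deg\varphi}(\kappa)>0.$$

These polynomials are closed under sums and products. If $\psi\succ0$, then $\varphi\psi\succ0$ is equivalent to $\varphi\succ0$. Hence fractions with denominators $\succ0$ are partially ordered by

$$\varphi/\psi\prec\varphi'/\psi'\iff\varphi'\psi-\varphi\psi'\succ0.$$

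**Theorem 11.** *There is a map $N$ from polyhedral sets to $\mathbb Q[T]$ with these properties.*

1. *It is invariant under congruence, additive on disjoint unions, multiplicative on products, and equal to $1$ on a point.*
2. *If $\dim E\le d$, then $\deg N(E)\le d$ and $N(E)_d(\kappa)=\operatorname{vol}_d(E)$. In particular, if $E\neq\emptyset$, then $N(E)\succ0$ and $\deg N(E)=\dim E$.*
3. *Every $\varphi\succ0$ has a positive integer multiple of the form $N(E)$.*
4. *If $N(E)=N(E')$, then $k$ disjoint copies of $E$ are congruent to $k$ disjoint copies of $E'$ for some $k\ge1$.*

The proof is in Appendix A.

### 7.2 Expressing congruences in the language

Lemma 6 needs isomorphisms given by terms, whereas Theorem 11 supplies congruences. A congruence may use constants that the language lacks, and its sums may leave the ranges. The next three lemmas remove these obstacles.

Fix a law of arity at least three and an interior solution $(o,o_2,\dots,o_k)$ with coordinates in $K$. One exists because $K$ is dense and contains the constant of the law.

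**Lemma 12.** *There is $\delta>0$ such that any two closed segments of equal length at most $\delta$, in any ranges, are mapped one onto the other by a chain. If their endpoints lie in $K$, the parameters can be chosen in $K$.*

*Proof.* We first show that every point $p$ has a neighborhood in its range on which some chain is defined and sends $p$ to $o$. For interior points this is Lemma 7(3). It therefore suffices to carry a neighborhood of each endpoint into the interior.

By S2, an endpoint $p$ is a limit of, say, first coordinates of interior solutions of one law $F$ of arity at least three. Write $v_i=\varepsilon_ix_i\in[a_i,b_i]$. By symmetry, suppose $p$ corresponds to $v_1=b_1$. Then

$$\sum_{i\ge2}a_i\le c_F-b_1<\sum_{i\ge2}b_i.$$

If the first inequality is strict, there is a solution with $v_1=b_1$ and all other coordinates interior. The link from place 1 to place 2 then does what we need.

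If equality holds, use that link with $v_i=a_i$ for $i\ge3$. It maps a neighborhood of $p$ onto a neighborhood of the endpoint $v_2=a_2$. Now $c_F-a_2=b_1+\sum_{i\ge3}a_i$ lies strictly between the extreme values of $\sum_{i\ne2}v_i$, because the arity is at least three. So there is a solution with $v_2=a_2$ and all other coordinates interior, and a second link reaches the interior.

All sufficiently small translations of a neighborhood of $o$ are chains. Indeed, in the fixed law, go from place 1 to place 3 with $x_2=o_2+t$ and return with $x_2=o_2$. So in some neighborhood of $o$, any two segments of equal length are matched by a chain. Shrink the neighborhoods found above so that they map into this one, and take $\delta$ smaller than a Lebesgue number of the resulting cover.

Finally, fix the shape of the chain and suppose the endpoints lie in $K$. The parameters and intermediate values that send the endpoints to their prescribed images form a nonempty compact polytope defined by integral forms. Any vertex has coordinates in $K$. ∎

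**Lemma 13.** *Any finitely many points of the ranges that lie in $K$ occur as coordinates of a region with exactly one point.*

*Proof.* Call a coordinate of a one-point region *nameable*. Products of one-point regions have one point, so it suffices to show that each point in question is nameable. Endpoints are nameable.

Consider a satisfiable finite system of law equations, equalities between variables, and equations setting variables to nameable points. Its solutions form the intersection of an affine subspace with a box. A vertex of this polytope is isolated by setting some variables to endpoints. So the coordinates of a vertex are nameable. In particular each law has a solution with nameable coordinates, and the nameable points span $K$.

Let $q\in K$ be a positive point of a range. Write $m_0q=\sum_jm_jb_j$, with $m_0$ a positive integer, the $m_j$ integers, and the $b_j$ positive and nameable. Divide each of $[0,q]$ and $[0,b_j]$ into $n$ equal segments. Also lay out a closed walk from $o$. It takes $m_0$ steps of length $q/n$ to the right and, for each $j$, $|m_j|$ steps of length $b_j/n$ in the direction of $-m_j$.

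For large $n$ the walk stays in its range, and Lemma 12 applies to all the segments. Choose a chain matching each segment, including each step of the walk, with the first segment of the corresponding subdivision.

Introduce a variable for every point, parameter and intermediate value in this configuration. Record the law equations used by the chains at the segment endpoints, the coincidences of consecutive endpoints, the closing of the walk, and the values $0$ and $b_j$. Let $q'$ be the variable standing for $q$.

In any solution, each chain is a map $x\mapsto\pm x+c$ whose sign is fixed by its shape. So the subdivisions are again equal, and the closing of the walk gives $m_0q'=\sum_jm_jb_j$. Hence $q'=q$ in every solution, and in particular at a vertex. ∎

**Lemma 14.** *Allow all points of the ranges that lie in $K$ as constants. Let $h$ be an integral form on a product of ranges. Then $h\ge0$ is expressed by a formula. For each sort $\sigma$, some term equals $h$ wherever $h$ has its value in $I_\sigma$.*

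*Proof.* We can subtract near $o$. Given $o+\xi$ and $o+\xi'$ with $\xi,\xi'$ small, use the fixed law three times, keeping $x_i=o_i$ for $i\ge4$:

1. Solve for $x_2$, with $x_1=o+\xi$ and $x_3=o_3$.
2. Solve for $x_3$, with $x_1=o+\xi'$ and the $x_2$ just found.
3. Solve for $x_1$, with $x_2=o_2$ and the $x_3$ just found.

The result is $o+\xi'-\xi$. Thus any fixed integer combination of sufficiently small offsets from $o$ is computed by a term.

Cover the product of ranges by finitely many closed boxes with corners in $K$ and sides at most $\eta$, where $\eta$ is small depending on $h$. Using conditionals, we may treat one box at a time. By Lemma 12 there are terms with values $o+\xi_i$, where $\xi_i=\pm x_i+c_i\in[0,\eta]$ and $c_i\in K$. If $h$ has coefficients $a_i$, then on the box

$$h=c+\sum_i\pm a_i\xi_i,\qquad c\in K.$$

If $h$ has no zero on the box, its sign is constant there. Otherwise $|c|\le\eta\sum|a_i|$, so $c$ is one more small offset. Then $o+h$ is a term, and we compare it with $o$.

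For the second claim, the values of $h$ on the box that lie in $I_\sigma$ form a short segment $[r,r']$ with endpoints in $K$, unless there are none. Both $h-r$ and $r'-h$ have zeros on the box, so $o+(h-r)$ and $o+(r'-h)$ are terms. Lemma 12 gives a term mapping $[o,o+r'-r]$ isometrically onto $[r,r']$. Apply it to the first of these two terms if it is increasing, and to the second otherwise. ∎

**Corollary 15.** *Let $E$ be a polyhedral subset of a region $b$. Then $E\times z$ is a region for some one-point region $z$. If a region $a$ is congruent to $E$, we can choose $z$ so that $bz=az+c$, where $c=0$ exactly when $E$ is all of $b$.*

*Proof.* By Lemma 14, the set $E$, the congruence and its inverse can all be expressed using finitely many constants from $K$. Replace these constants by the variables of a region supplied by Lemma 13. ∎

### 7.3 The forced values

For a formula $A$ and a satisfiable formula $X$, take a finite $S$ containing their symbols and put $d=\dim[X]_S$. Define

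$$\pi(A\mid X)=\frac{N([A\wedge X]_S)}{N([X]_S)},\qquad P(A\mid X)=\frac{\operatorname{vol}_d[A\wedge X]_S}{\operatorname{vol}_d[X]_S}.$$

By Theorem 11(1) and (2), neither ratio depends on $S$.

**Theorem 16.** *Suppose $\mathcal L$ has an additive scale and R1–R4 hold. Then there is a strictly increasing map $\Phi$ from the range of $\pi$ onto $\mathbb P$ such that*

$$A\mid X=\Phi\big(\pi(A\mid X)\big).$$

*In particular, $P(A\mid X)<P(B\mid Y)$ implies $A\mid X<B\mid Y$.*

*Proof.* Let $(a,a')$ and $(b,b')$ be the favorable and unfavorable regions of two problems with $\pi(A\mid X)\preceq\pi(B\mid Y)$. Then

$$\varphi=N(a'b)-N(ab')$$

is zero in the case of equality, and $\varphi\succ0$ otherwise.

By Theorem 11(3), $k\varphi=N(E)$ for some $k\ge1$ and some $E$, which is empty exactly when $\varphi=0$. By Theorem 11(4), for some $m\ge1$,

$$mk\cdot a'b\ \approx\ mk\cdot ab'\ \sqcup\ m\cdot E.$$

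Corollary 15 gives a one-point region $z$ with

$$a'b\,(mkz)=ab'\,(mkz)+c,$$

where $c=0$ exactly when $\varphi=0$. By Lemma 6, equal values of $\pi$ give equal plausibilities, and strictly ordered values give strictly ordered plausibilities. This defines $\Phi$.

Finally, let $d,e$ be the dimensions of two premises with $P(A\mid X)<P(B\mid Y)$. The polynomial $N(b)N(a+a')-N(a)N(b+b')$ has degree at most $d+e$. By Theorem 11(2), its part of degree $d+e$ is positive at $\kappa$. Hence $\pi(A\mid X)\prec\pi(B\mid Y)$. ∎

The number $P(A\mid X)$ can be recovered from any solution. Indeed $A\mid X$ lies above the urn value $\Upsilon_1(r)$ whenever $r<P(A\mid X)$, and below it whenever $r>P(A\mid X)$.

Both $\pi$ and $P$ obey the sum rule. They also obey the product rule, which for $P$ reads

$$P(A\wedge B\mid X)=P(B\mid X)\,P(A\mid B\wedge X)$$

for satisfiable $B\wedge X$. If conjoining $B$ lowers the dimension, both sides are zero. Otherwise the identity follows by cancellation.

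## 8. Consistency of Requirements

**Theorem 17.** *Suppose $\mathcal L$ has an additive scale.*

1. *The function $\pi$, and every strictly increasing function of it, satisfies R1–R4.*
2. *If no nonzero homogeneous rational polynomial vanishes at $\kappa$, then every solution is order-isomorphic to $\pi$.*
3. *Otherwise, two solutions rank some pair of problems in opposite ways.*

*Proof.* (1) R1 is immediate. Adding a definition replaces each region by a congruent graph, which gives R2. Adding irrelevant information multiplies numerator and denominator by the same nonzero polynomial, which gives R3. Under the hypothesis of R4, the numerators differ by $N([B\wedge\neg A\wedge X]_S)\succ0$. All four properties survive composition with a strictly increasing map.

(2) In this case every nonzero polynomial satisfies $\varphi\succ0$ or $-\varphi\succ0$. So the range of $\pi$ is totally ordered, and the map $\Phi$ of Theorem 16 is an order isomorphism.

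(3) Let $H\ne0$ be homogeneous of degree $d$ with $H(\kappa)=0$. Then $T_1^d+H\succ0$ and $T_1^d-H\succ0$. By Theorem 11(3), after multiplication by a common integer these are the polynomials of two polyhedral sets.

Cutting a polyhedral set into small pieces shows that it is congruent to a subset of finitely many copies of a product of ranges. So by Corollary 15 the two polynomials belong to regions. Hence $\pi$ takes the value $\frac12+H/(2T_1^d)$, which is incomparable with $\frac12$. A partial order can be extended to put an incomparable pair in either order, and both extensions are solutions by (1). ∎

Theorems 8, 10, 16 and 17 together give the main result.

**Theorem 18 (dichotomy).** *For every system of laws in the sense of Definition 2, exactly one of the following holds.*

- *There is an additive scale, unique up to its unit. R1–R4 are consistent, and their solutions are exactly the strictly increasing functions of $\pi$. Every solution determines the same real probability $P$, the ratio of volumes in that scale.*
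- *There is no additive scale. R1–R4 are inconsistent, and R1–R3 with R4⁻ make all contingent propositional queries equally plausible.*

## 9. Discussion

### 9.1 Priors from laws

Each of the following laws, taken alone, has an additive scale and so determines a prior.

| Law | Range | Additive scale | Forced prior |
|---|---|---|---|
| $z=x+y$ | $[0,1]$ | $x$ | $dx$ |
| $z=xy$ | $[1,10]$ | $\log x$ | $\propto dx/x$ |
| $z=(x+y)/(1+xy)$ | $[0,v]$, $v<1$ | $\operatorname{artanh}x$ | $\propto dx/(1-x^2)$ |

A scale for a system restricts to a scale for each subsystem. Adding laws can therefore never change a forced probability. It either leaves the probability as it was or destroys consistency.

This locates the paradox of the square. Give sides and areas their own sorts, each with addition, and include the law $\text{area}=\text{side}^2$. Each addition law forces a linear scale, and the third law is not additive in those scales. By Theorem 8 the damage extends even to coins and dice.

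The criterion in Theorem 17 is arithmetical. With $z=xy$ on $[1,10]$ and a name for $2$, the probability that $x<2$ is Benford's value $\log_{10}2$. This number is transcendental by the Gelfond–Schneider theorem, so the solution is unique up to isomorphism. With addition on $[0,2]$ and a name for $\sqrt2$, the requirements do not rank the boxes $[0,\sqrt2)^2$ and $[0,1)\times[0,2)$, although they give them the same real probability.

### 9.2 Finite grids and premises of measure zero

Consider addition on $[0,1]$, so that $K=\mathbb Q$ and we may take $\kappa=(1)$. A congruence preserves the points with coordinates in $\frac1m\mathbb Z$ for all sufficiently divisible $m$. The construction in Appendix A therefore shows that $N(E)(m)$ counts these points of $E$ for such $m$. So $P$ is a limit of classical ratios, as Jaynes's finite sets policy asks. The spacing of the grid is now a consequence of the requirements.

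Conditioning on a set of measure zero is also determined. Given that $(x,y)$ lies on one of the lines $y=x$ and $y=2x$ in the unit square, the probability of $y=x$ is $2/3$. The two segments have $\operatorname{vol}_1$ equal to $1$ and $1/2$.

### 9.3 Curved constraints and non-uniform probabilities

The laws supply the operations used in definitions. Other relations can be admitted purely as constraints.

Suppose $\mathcal L$ has an additive scale, and add relation symbols for Borel subsets of products of ranges. The function $\operatorname{vol}_d$ extends to a Borel measure on each $d$-dimensional polyhedral set. Call a premise *thick* if, for some $d$, its region lies in such a set and has positive $\operatorname{vol}_d$. Restrict all premises, including the formula $Y$ in R3, to thick ones, and define $P$ by the ratio of volumes.

**Proposition 19.** *In this setting $P$ satisfies R1–R3 and R4⁻. Conversely, take any plausibility function satisfying these requirements. Suppose $A\wedge X$ and $\neg A\wedge X$ define Jordan measurable subsets of a product of ranges, in the additive scale, and that they are not both null. Then, for rational $r\in[0,1]$,*

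$$r<P(A\mid X)\Rightarrow\Upsilon_1(r)\le A\mid X,\qquad r>P(A\mid X)\Rightarrow A\mid X\le\Upsilon_1(r).$$

*Proof.* Terms are now integral forms on finitely many Borel pieces. So passing to the graph of a term preserves thickness and volume. Products of thick regions are thick, and their volumes multiply. This proves the first claim, and shows that the proofs of Lemmas 5 and 6 apply to thick premises.

Let $a,a'$ be the favorable and unfavorable regions, and let $r=m/n<P(A\mid X)$. Then $m\operatorname{vol}(a')<(n-m)\operatorname{vol}(a)$. Take a fine grid of half-open cubes with corners in $K$. By Jordan measurability, $n-m$ copies of $a$ contain more cubes than are needed to cover $m$ copies of $a'$. Translate the covering cubes into these. Lemmas 13 and 14 give $(n-m)az=ma'z+c$ for a one-point region $z$, and Lemma 6 applies. The other inequality is symmetric. ∎

For addition on $[0,1]$, this forces the value $1/4$ in Van Horn's example, the probability of $y<(1-x)^2$ given $y<x^2$. More generally, let $f:[0,1]\to[0,1]$ be continuous and not identically zero. The premise $y<f(x)$ forces a density proportional to $f$ on interval queries about $x$.

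### 9.4 Limits of the hypotheses

*Definitions must be explicit.* With addition on $[0,1]$, the formula

$$(s\wedge y=x)\vee(\neg s\wedge y+y-x=0)$$

determines $y$ from $s$ and $x$. Yet conjoining it changes the forced probability of $s$ from $1/2$ to $2/3$. So R2 cannot be extended to implicit definitions, although the two notions coincide in propositional logic.

*Boundedness cannot simply be dropped.* Take addition on $[0,\infty)$. The maps $(x,y)\mapsto(x,x+y)$ and $(x,y)\mapsto(x+y,y)$ embed the open quadrant in itself with disjoint images. The last paragraph of the proof of Theorem 8 then gives the collapse.

*S2 cannot simply be dropped.* Suppose the only law on $[0,1]$ names an interior constant $c$. We can add addition in any coordinate, solve R1–R4 for the enlarged system, and restrict the solution. This gives the query $x<c$ any probability in $(0,1)$.

We have not classified sets of laws that violate S2, or languages in which some operations are available without their inverses.

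## 10. Conclusion

For bounded quantities governed by a system of monotone laws, Van Horn's requirements settle the scale in which indifference is to be applied. A chain of definitions that fixes one point and moves another, while preserving order, produces a region containing two copies of itself. Excluding this makes every law additive in a single scale. Definitions and irrelevant information then suffice to compare any two problems whose volume ratios differ in that scale. Thus, whenever the requirements can be met, they determine both the rules of probability and the prior.

## Appendix A. The Counting Polynomial

We prove Theorem 11. We use the Knudsen–Mumford–Waterman theorem [12], [6, Theorem 4.5]: *every lattice polytope has a positive integer dilate that can be triangulated into simplices lattice-equivalent to the standard simplex.*

Congruence classes of polyhedral sets of dimension at most $d$ form a commutative monoid under disjoint union. Let $G_d$ be its Grothendieck group tensored with $\mathbb Q$. Thus $[E]=[E']$ in $G_d$ exactly when

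$$k\cdot E\sqcup W\approx k\cdot E'\sqcup W\tag{A.1}$$

for some $k\ge1$ and some $W$ of dimension at most $d$. A *box* in this appendix is a product $\prod_{i=1}^e[0,a_i)$ with $e\ge0$ and positive $a_i\in K$.

### A.1 Boxes generate

**Lemma 20.** *The classes of boxes of dimension at most $d$ span $G_d$.*

*Proof.* The case $d=0$ is clear. By induction, it suffices to treat an open polytope $Q=\bigcap\{h_i>0\}\subset\mathbb R^d$ modulo sets of smaller dimension. All identities below hold almost everywhere. Let $H_i$ be the indicator of $h_i>0$.

If the linear parts of some of the $h_i$ are dependent, there is a relation

$$\sum_{i\in I}\lambda_ih_i-\sum_{j\in J}\lambda_jh_j=c\ge0,$$

with positive coefficients and disjoint $I,J$, not both empty. It implies $\prod_I(1-H_i)\prod_JH_j=0$. This expresses $\prod_{I\cup J}H_i$ through shorter products. Repeating, we write $1_Q$ as an integer combination of products whose forms have independent linear parts.

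A product with fewer than $d$ factors is a *cylinder*, meaning a function invariant along some direction. A product with $d$ factors is the indicator of a simplicial cone with rational edges and vertex in $K^d$. Replacing a factor $H_i$ by $1-H_i$ reverses one edge, and the two cones add up to a cylinder along that edge.

Choose $\xi\in\mathbb Z^d$ orthogonal to none of the finitely many edges and chosen cylinder directions. Reverse edges until $\xi$ is positive on all of them. We obtain cones $C_j$ such that

$$D=1_Q-\sum_j\pm1_{C_j}$$

is a combination of cylinders with directions $e$ satisfying $\xi\cdot e>0$. Also $D$ vanishes where $\xi\cdot x$ is sufficiently negative.

Each difference operator $D(x)\mapsto D(x)-D(x-e)$ preserves this vanishing property and is injective on functions that have it. The product of these operators annihilates all the cylinders. Hence $D=0$.

Intersect with $\xi\cdot x<c$ for a large $c\in K$. This leaves $Q$ unchanged and turns each cone into a simplex $v+a\Delta$, with $v\in K^d$, $a\in K$ positive, and $\Delta$ a rational simplex. By the triangulation theorem, such a simplex is, up to smaller dimension, a disjoint union of sets congruent to

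$$\{0<x_1<\dots<x_d<a/m\}$$

for some integer $m$. Finally, $d!$ copies of this set fill a cube up to smaller dimension. ∎

### A.2 Proof of Theorem 11

Define a linear map $\Lambda_d$ from polynomials of degree at most $d$ to $G_d$ by

$$T_{i_1}\cdots T_{i_e}\longmapsto\Big[\prod_j[0,\kappa_{i_j})\Big].$$

The class of a box is symmetric and additive in each side length. So every box lies in the image, and $\Lambda_d$ is onto by Lemma 20.

Suppose $\Lambda_d(\varphi)=0$. After scaling, write $\varphi=\varphi^+-\varphi^-$ with nonnegative integer coefficients, so that the corresponding unions of boxes satisfy $B^+\sqcup W\approx B^-\sqcup W$. Only finitely many $\kappa_i$ occur in the description of these sets and this congruence. Replace them by real variables $t_i$.

Consider the assertion that the $t_i$ are positive and that the description gives a congruence of bounded sets. It is a first-order formula in $t$ over the ordered rational vector space $\mathbb R$. By Fourier–Motzkin elimination, it is a Boolean combination of sign conditions on rational linear forms in $t$. No nonzero such form vanishes at $\kappa$. So the assertion holds on an open cone around $\kappa$.

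Take a rational $t$ in this cone and a sufficiently divisible $m$. At $mt$ all constants are integers, so the congruence is a bijection on integer points. The set $W$ contains finitely many of them, and counting gives $\varphi^+(mt)=\varphi^-(mt)$. Varying $m$ and then $t$ shows that $\varphi=0$.

Thus $\Lambda_d$ is an isomorphism. Put $N(E)=\Lambda_d^{-1}[E]$. This is independent of $d\ge\dim E$, because the natural map $G_d\to G_{d+1}$ sends each box to itself.

(1) Invariance and additivity hold by construction. Cartesian product induces a bilinear map $G_d\times G_e\to G_{d+e}$, so multiplicativity follows from the case of boxes.

(2) The functionals $\operatorname{vol}_d$ and $N(\cdot)_d(\kappa)$ on $G_d$ agree on the boxes that represent monomials.

(3) Let $\varphi\succ0$ have degree $d$. A multiple of $\varphi$ is $N(B^+)-N(B^-)$ for unions of boxes of dimension at most $d$, and $\operatorname{vol}_dB^+>\operatorname{vol}_dB^-$. The case $d=0$ is immediate. Otherwise, for a sufficiently small side length in $K$, the set $B^+$ contains more disjoint half-open $d$-cubes than are needed to cover $B^-$. Here lower-dimensional boxes are placed in $\mathbb R^d$. So $B^-$ is congruent to a subset of $B^+$, and we take $E$ to be its complement.

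(4) By (2), the sets are both empty or have the same dimension $d$. In the second case (A.1) reads $x+w=y+w$ in the monoid, where $x,y$ are the classes of $k\cdot E$ and $k\cdot E'$. By induction $nx+w=ny+w$ for all $n$.

Each of $E,E'$ contains a congruent copy of a small $d$-cube, and $W$ is congruent to a subset of finitely many such cubes. After enlarging $k$ we may therefore write $x=w+x'$ and $y=w+y'$. Then

$$x+x=x+w+x'=y+w+x'=y+x,$$

and in the same way $y+y=x+y$. Hence $2x=2y$. ∎
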